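\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PI}{\pmb{\pi}}
\newcommand{\AL}{\pmb{\alpha}}
\newcommand{\XI}{\pmb{\xi}}
\newcommand{\ETA}{\pmb{\eta}}
\newcommand{\no}[1]{\lVert #1\rVert_1}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
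\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{problem}{Problem}
\newenvironment{proof}{\paragraph*{Proof:}}{\hfill$\square$\medskip}

\title{Guaranteed Active Fault Detection Is Undecidable for Single-Input Single-Output FIR Models with Bounded Input and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guaranteed active fault detection looks for a separating input, that is, an admissible test signal under which a system model and a fault model cannot produce the same output. This paper shows that no algorithm can decide whether such a signal exists. The result holds for single-input single-output finite impulse response (FIR) models with rational coefficients and a fixed, very large order. The input, one scalar process noise and the measurement noise are bounded in amplitude, the fault is a dead actuator, and the test may use feedback. The core is a statement about three polynomials: given $g$ and $h$, it is undecidable whether $\no{gq}\le\no{hq}+\no{q}$ for all $q$. In the second part of the paper, we study what can still be computed when the uncertainty is additive. For stable single-mode models with unconstrained states, the critical level of measurement noise is computable, tests of length $T$ attain it up to $O(1/T)$, and existence is decidable at every other level. For hidden-mode switched affine models, the critical level is computable under uniform exponential stability with bounded invariant state sets, but in general it cannot be approximated within any constant factor.
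\end{abstract}

\section{Introduction}

The monitor of a safety-critical system should never raise a false alarm and should never miss a modeled fault. Set-membership methods can give both guarantees when the noise is bounded. Many faults, however, are invisible in normal operation. A stuck valve reveals nothing until it is asked to move. Active fault detection therefore applies a test signal, chosen within the actuator limits so that the healthy and the faulty system must respond differently. For a prescribed test length, finding such a signal is a finite optimization problem. When this problem is infeasible, the designer has to decide whether a longer test can help or whether the hardware must change. This paper is about that decision.

\subsection{Contributions}

Our starting point is the work of Harirchi and Ozay \cite{HO}. They call a fault $T$-detectable if \emph{every} input of length $T$ separates it from the system, and they ask when a finite $T$ exists. For noise-free autonomous models they give a horizon at which the search can stop. They also observe that many practical faults are not $T$-detectable because they need to be excited, and they name active detection as future work. We consider the corresponding question for active detection: does \emph{some} input, of some length, separate the two models? All model data are rational.

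The main result (Theorem~\ref{thm:main}) is that this question is undecidable for the models
\begin{equation}\label{eq:intro}
\text{system: } y=g*u+h*w+\eta,\qquad\quad \text{fault: } y=h*w+\eta,
\end{equation}
where all signals are scalar, $|u_k|,|w_k|,|\eta_k|\le1$, and $g,h$ are FIR filters of a fixed, very large order. There is no switching, no nonlinearity and no active state constraint, and all uncertainty sets are intervals. Feedback does not change the answer. As a consequence, the length of the shortest test has no computable bound. If the process noise $w$ is removed from \eqref{eq:intro}, the question becomes trivial.

We then delimit this result within the models of \cite{HO} that have additive uncertainty only. Call the supremum of the measurement noise bounds for which a separating input exists the \emph{critical level}.
\begin{itemize}
\item For stable single-mode models with unconstrained states, the critical level is computable, and tests of length $T$ attain it up to $O(1/T)$. The search for a separating input thus has a stopping rule that terminates at every noise level but this one (Theorem~\ref{thm:margin}).
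\item For hidden-mode models the critical level cannot be approximated within any constant factor, even with bounded states and no process noise (Theorem~\ref{thm:hidden}). It is computable if the models are uniformly exponentially stable and have bounded invariant state sets (Proposition~\ref{pro:contract}).
\end{itemize}
Our main construction also shows that it is undecidable whether a fault can ever produce an abnormal trajectory, already for scalar moving-average models with bounded noise (Corollary~\ref{cor:incl}).

\subsection{Literature Review on Guaranteed Detection}

Guaranteed active detection with polyhedral noise bounds goes back to Nikoukhah \cite{Nik}, who also realizes the online decision as a hyperplane test. A parallel theory for energy-bounded noise is developed in \cite{CN}. Scott {\em et al.} \cite{Scott} compute optimal separating inputs with zonotopes and mixed-integer programming. This approach is extended to closed-loop tests in \cite{Rai}, and a related formulation for affine models is given in \cite{Ding}. The polyhedral methods take the horizon as a parameter. To our knowledge, it was not known whether the existence of a feasible horizon can be decided, even for linear time-invariant (LTI) models.

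The passive problem is treated in \cite{HO,HYO}, and related notions of distinguishability in \cite{DeS,RS}. For single-mode models with additive uncertainty and bounded states, a finite $T$ exists exactly when the two models have no equilibria with a common input and output. This is the fixed-point criterion for bounded linear-constraint loops \cite{BDG}. Termination of general linear-constraint loops over the reals has recently been shown to be decidable \cite{Term}. Those results concern the existence of one trajectory. The active problem has an alternation of quantifiers, since the noise must answer every input. For a fixed horizon it is a containment problem for zonotopes, which is co-NP-complete in general \cite{KA} and has convex sufficient conditions \cite{ST}.

The undecidability results closest to ours rely on switching or on a nonconvex constraint. Blondel and Tsitsiklis \cite{BT} prove that boundedness of all products of two matrices is undecidable, and a continuous-time analog is given in \cite{CT}. For LTI systems, Fijalkow {\em et al.} \cite{Fij} prove that reachability is undecidable when the control set is a union of affine subspaces. For convex polytopes they obtain hardness for the Positivity problem. As in \cite{BT}, we reduce from probabilistic automata \cite{Paz,CL,BC}, and our potential function is an extremal seminorm in the manner of Rota and Strang \cite{Rota}. The new step is to obtain the switching from the competition between input and noise in a single linear system, and then to compress that system into two scalar filters.

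\medskip
\noindent\emph{Notation:} The $i$th entry of a vector $\x$ is $\x(i)$. The infinity norm and its induced matrix norm are written $\|\cdot\|$. Let $\PP$ be the set of finitely supported real sequences on $\Z$. We identify $q\in\PP$ with the Laurent polynomial $\sum_kq_kz^k$, so that products are convolutions, and we put $\no{q}=\sum_k|q_k|$. For a signal $u$, $(q*u)_k=\sum_iq_iu_{k-i}$. Superscripts on signals are labels. For real numbers, $\mu(a,b)\doteq\min(|a|,|b|)$.

\section{Modeling Framework}\label{sec:model}

We use the models of \cite{HO}, with the parametric uncertainty confined to the affine term, where it acts as process noise.

\begin{definition}
(SWA model) A switched affine (SWA) model $\G$ has finitely many modes and evolves according to
\begin{equation}\label{eq:swa}
\begin{aligned}
\x_{k+1}&=\A_{\sigma_k}\x_k+\B_{\sigma_k}\uu_k+\f_{\sigma_k}+\ww_k, &\qquad& |\ww_k|\le\hat\f_{\sigma_k}\text{ entrywise},\\
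\yy_k&=\C_{\sigma_k}\x_k+\ETA_k, && \|\ETA_k\|\le\epsilon,
\end{aligned}
\end{equation}
with $\x_k\in\X$ and $\uu_k\in\U$. Here $\U$ is a bounded box, and $\X$ is either a bounded box or $\R^n$. All data are rational. The initial state, the modes $\sigma_k$ and the noise are not measured. A \emph{fault model} $\G^f$ is an SWA model with the same dimensions and the same $\U$. Its data are marked with a bar.
\end{definition}

Every model in this paper has at least one trajectory for every admissible input. The main result concerns the following single-mode realization of \eqref{eq:intro}.

\begin{definition}\label{def:fir}
(FIR pair) Let $g,h\in\Q[z]$ have degree less than $\nu$. The system $\G_{g,h}$ consists of two shift registers,
\[
\x_k=(u_{k-1},\dots,u_{k-\nu},\,w_{k-1},\dots,w_{k-\nu}),\qquad
\C=(g_0,\dots,g_{\nu-1},\,h_0,\dots,h_{\nu-1}),
\]
with scalar signals $|u_k|,|w_k|,|\eta_k|\le1$ for $k\ge0$. The set $\X$ is either $\R^{2\nu}$ or $[-1,1]^{2\nu}$. The fault $\G^f_{g,h}$ is the same model with $\B=\mathbf 0$. We call $\nu$ the \emph{order} of the pair.
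\end{definition}

Values with negative time index stand for the initial contents of the registers. The output of the system is
\begin{equation}\label{eq:fir}
y_k=(g*u)_{k-1}+(h*w)_{k-1}+\eta_k .
\end{equation}
Under the fault, the first term is absent for $k\ge\nu$. It is absent for all $k$ if the first register starts at zero.

\section{Problem Statements}\label{sec:problem}

The \emph{behavior} $\mathcal B^T(\G)$ is the set of input-output trajectories $\{\uu_k,\yy_k\}_{k=0}^{T-1}$ that $\G$ can generate. A trajectory outside this set is \emph{abnormal} for $\G$.

\begin{definition}
(separating input) An input $\uu\in\U^T$ is \emph{separating} if there is no output $\yy$ with $(\uu,\yy)\in\mathcal B^T(\G)\cap\mathcal B^T(\G^f)$. A feedback law $\uu_k=\psi_k(\yy_0,\dots,\yy_k)\in\U$, $0\le k<T$, is \emph{separating} if no trajectory in this intersection obeys it.
\end{definition}

\begin{problem}\label{pro:exist}
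Given $\G$ and $\G^f$, determine whether a separating input of some finite length exists.
\end{problem}

There is also a quantitative version, in which the measurement noise level is left open.

\begin{definition}
(margin) For $\uu\in\U^T$, let $\delta(\uu)$ be the minimum of
\[
\max_{0\le k<T}\|\C_{\sigma_k}\x_k-\bar\C_{\bar\sigma_k}\bar\x_k\|
\]
over all pairs of trajectories of $\G$ and $\G^f$ with input $\uu$. Put $\delta_T\doteq\sup_{\uu\in\U^T}\delta(\uu)$. The \emph{margin} of the pair is $\delta_\infty\doteq\sup_T\delta_T$.
\end{definition}

The sequence $\delta_T$ is nondecreasing. If both models have the measurement noise bound $\epsilon$, then $\uu$ is separating if and only if $\delta(\uu)>2\epsilon$. So the critical level is $\delta_\infty/2$. For single-mode models, $\delta(\uu)$ is the value of a linear program and is convex in $\uu$. In that case $\delta_T$ is attained at a vertex of $\U^T$ and can be computed exactly.

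\begin{problem}\label{pro:margin}
Given $\G$ and $\G^f$, compute $\delta_\infty$ to a prescribed accuracy.
\end{problem}

\section{Existence of Separating Inputs}\label{sec:main}

We first turn Problem~\ref{pro:exist} for FIR pairs into an inequality between $\ell_1$ norms. Next we encode a probabilistic automaton in an inequality of this type with many signals and many terms, and we compress it to one signal and three terms. Finally, we solve Problem~\ref{pro:margin} for stable single-mode models.

\subsection{A Dual Criterion}

The following criterion is the hyperplane test of \cite{Nik}, specialized to FIR pairs. The polynomial $q$ is a residual filter applied to the output.

\begin{proposition}\label{pro:dual}
For an FIR pair, with either choice of $\X$, the following are equivalent:
\begin{enumerate}
\item[(a)] a separating input exists;
\item[(b)] a separating feedback law exists;
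\item[(c)] $\no{gq}>2\no{hq}+2\no{q}$ for some $q\in\PP$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (a) implies (b). Assume (c). After a shift, $q$ is a polynomial, of degree less than $L$ say. Let $T=\nu+L$. The residual $(q*y)_{T-1}$ involves only samples $y_k$ with $k\ge\nu$, so it does not depend on the initial state. For the system it equals
\[
(gq*u)_{T-2}+(hq*w)_{T-2}+(q*\eta)_{T-1},
\]
and for the fault the first term is absent. Take $u_{T-2-i}=\operatorname{sign}(gq)_i$ for $0\le i\le T-2$. Then the residual is at least $\no{gq}-\no{hq}-\no q$ for the system, and at most $\no{hq}+\no q$ for the fault. This gives (a).

Now suppose that (c) fails, and fix $T$. Let $Z_T\subset\R^T$ be the set of vectors $\big((h*w)_{k-1}+\eta_k\big)_{k=0}^{T-1}$ with all $|w_k|,|\eta_k|\le1$, including the initial values $w_{-\nu},\dots,w_{-1}$. This set is compact, convex and symmetric. Every linear functional on $\R^T$ has the form $y\mapsto(q*y)_{T-1}$ with $\deg q<T$, and
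\begin{equation}\label{eq:support}
\max_{y\in Z_T}\,(q*y)_{T-1}=\no{hq}+\no q .
\end{equation}
Given a feedback law, put $u_k=0$ for $k<0$ and define recursively
\[
y_k=\tfrac12(g*u)_{k-1},\qquad u_k=\psi_k(y_0,\dots,y_k).
\]
For each $q$ as above, $(q*y)_{T-1}\le\frac12\no{gq}\le\no{hq}+\no q$. Hence $y\in Z_T$, so the fault can produce $y$. Moreover, $y_k-(g*u)_{k-1}=-y_k$ and $-y\in Z_T$, so the system can produce $y$ under the same input. Both trajectories stay in $[-1,1]^{2\nu}$. Thus (b) fails.
\end{proof}

\subsection{Encoding a Probabilistic Automaton}

A \emph{probabilistic automaton} with $n$ states consists of two column-stochastic matrices $\M_1,\M_2\in\Q^{n\times n}$, a probability vector $\PI\in\Q^n$ and a rational vector $\AL\in[0,1]^n$. For a word $v=v_1\cdots v_L$ over $\{1,2\}$, possibly empty, let
\[
\M_v=\M_{v_L}\cdots\M_{v_1},\qquad P(v)=\AL^\intercal\M_v\PI .
\]
We use two published results.

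\begin{lemma}\label{lem:pfa}
\begin{enumerate}
\item[(a)] {\rm\cite{BC}} There is a fixed $n$ such that no algorithm decides, given an automaton with $n$ states and a rational $\lambda\in[0,1]$, whether $P(v)>\lambda$ for some word $v$.
\item[(b)] {\rm\cite{CL,MHC}} Fix $\theta\in(0,\frac12)$. No algorithm distinguishes the automata with $P(v)>1-\theta$ for some $v$ from those with $P(v)\le\theta$ for all $v$.
\end{enumerate}
\end{lemma}

Part (b) is usually stated for general alphabets. Coding the letters by binary blocks of equal length, and rejecting in the middle of a block, gives the version above.

The reduction passes through the following class of functionals.

\begin{definition}
(form) A \emph{form} in $d$ channels is a map $\Phi:\PP^d\to\R$ given as
\begin{equation}\label{eq:form}
\Phi(q^1,\dots,q^d)=\sum_{j=1}^J c_j\,\Big\lVert\sum_{l=1}^d p_{j,l}\,q^l\Big\rVert_1,
\qquad c_j\in\Q,\quad p_{j,l}\in\Q[z,z^{-1}].
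\end{equation}
Its \emph{size} is the maximum of $d$, $J$ and the absolute values of the exponents in the $p_{j,l}$. The form is \emph{nonnegative} if $\Phi\ge0$ on $\PP^d$. It \emph{vanishes on the axes} if $\Phi=0$ whenever at most one channel is nonzero.
\end{definition}

In the light of Proposition~\ref{pro:dual}, the channels correspond to outputs, the terms with $c_j>0$ to noise sources, and the terms with $c_j<0$ to inputs. Since $|a+b|+|a-b|=2\max(|a|,|b|)$ for real $a,b$, all $p,q\in\PP$ satisfy
\begin{equation}\label{eq:min}
\sum_k\mu(p_k,q_k)=\no p+\no q-\tfrac12\no{p+q}-\tfrac12\no{p-q}.
\end{equation}
A form can therefore charge two signals for being active at the same time, and charge nothing if only one of them is active. We use this to force a choice between $\M_1$ and $\M_2$.

Given an automaton and $\lambda$, take $3n+2$ channels, namely three vector signals $\x^0,\x^1,\x^2\in\PP^n$ and two scalar signals $s,t\in\PP$. Put
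\[
\x_k=\x^0_k+\x^1_k+\x^2_k,\qquad
\e_k=\x_{k+1}-\M_1\x^1_k-\M_2\x^2_k-s_k\PI .
\]
Here $\x_k$ plays the role of the distribution of the automaton. Placing it in $\x^1$ or $\x^2$ applies a letter, and placing it in $\x^0$ reads the result. The signal $s$ starts a run and $\e$ is the simulation error. The signal $t$ is a gate, whose only purpose is to make the form vanish on the axes. Define $\Phi=\sum_k\varphi_k$, where
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi_k={}&\mu(\lambda s_k,t_k)-\mu(\AL^\intercal\x^0_k,t_k)+\sum_{i}\mu(\e_k(i),t_k)\\
&+\sum_i\mu\big(t_{k+1}-t_k,\x_{k+1}(i)\big)+2\omega_k,\\
\omega_k={}&\sum_{0\le a<b\le2}\ \sum_{i,j}\mu\big(\x^a_k(i),\x^b_k(j)\big).
\end{aligned}
\end{equation}

\begin{proposition}\label{pro:encode}
The map $\Phi$ is a form, of size bounded in terms of $n$, that vanishes on the axes. It is nonnegative if and only if $P(v)\le\lambda$ for all words $v$.
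\end{proposition}

\begin{proof}
By \eqref{eq:min}, $\Phi$ is a form of bounded size. In each occurrence of $\mu$ in \eqref{eq:phi}, the two arguments depend on disjoint sets of channels. Hence $\Phi$ vanishes on the axes.

Suppose that $P(v)>\lambda$ for $v=v_1\cdots v_L$. Set
\[
s_{-1}=1,\qquad t_{-1}=\dots=t_L=1,\qquad
\x^{v_{k+1}}_k=\M_{v_1\cdots v_k}\PI\quad(0\le k<L),\qquad \x^0_L=\M_v\PI,
\]
and let all other values be zero. Then $\e_k=\mathbf0$ and $\omega_k=0$ for all $k$. The gate changes only for $k=-2$ and $k=L$, and in both cases $\x_{k+1}=\mathbf0$. Therefore $\Phi=\lambda-P(v)<0$.

Conversely, suppose that $P(v)\le\lambda$ for all $v$. Define the seminorm $V(\x)=\sup_v|\AL^\intercal\M_v\x|$ on $\R^n$. It satisfies
\begin{equation}\label{eq:V}
|\AL^\intercal\x|\le V(\x)\le\no{\x},\qquad V(\M_a\x)\le V(\x)\quad(a=1,2),\qquad V(\PI)\le\lambda .
\end{equation}
For arbitrary signals, let $W_k=\min(V(\x_k),|t_k|)$. We show that $W_{k+1}-W_k\le\varphi_k$. Since $W$ is finitely supported, summing over $k$ then gives $\Phi\ge0$.

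Fix $k$ and write $\chi(r)=\min(r,|t_k|)$. On $[0,\infty)$ this function is nondecreasing and subadditive, and $\chi(r)\le r$. First, from $|t_{k+1}|\le|t_k|+|t_{k+1}-t_k|$ and $V(\x_{k+1})\le\no{\x_{k+1}}$ we get
\begin{equation}\label{eq:s1}
W_{k+1}\le\chi(V(\x_{k+1}))+\sum_i\mu\big(t_{k+1}-t_k,\x_{k+1}(i)\big).
\end{equation}
Second, the definition of $\e_k$ and \eqref{eq:V} give $V(\x_{k+1})\le V(\x^1_k)+V(\x^2_k)+\lambda|s_k|+\no{\e_k}$. Hence
\begin{equation}\label{eq:s2}
\chi(V(\x_{k+1}))\le\chi(V(\x^1_k))+\chi(V(\x^2_k))+\mu(\lambda s_k,t_k)+\sum_i\mu(\e_k(i),t_k).
\end{equation}
Third, let $\x^{a}_k$ be one of the three vectors that contains an entry of largest modulus, and let $r=\sum_{b\ne a}\no{\x^b_k}$. Pairing this entry with each entry of the other two vectors shows that $r\le\omega_k$. We also have $\chi(V(\x^a_k))\le\chi(V(\x_k))+r$ and $\sum_{b\ne a}\chi(V(\x^b_k))\le r$. Thus
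\begin{equation}\label{eq:s3}
\chi(V(\x^0_k))+\chi(V(\x^1_k))+\chi(V(\x^2_k))\le W_k+2\omega_k .
\end{equation}
Finally, $\mu(\AL^\intercal\x^0_k,t_k)\le\chi(V(\x^0_k))$ by \eqref{eq:V}. Adding this inequality to \eqref{eq:s1}--\eqref{eq:s3} yields $W_{k+1}-W_k\le\varphi_k$.
\end{proof}

\subsection{Reduction to Two Filters}

We say that a form \emph{reduces to} another if the second can be computed from the first, its size is bounded in terms of the size of the first, and one is nonnegative exactly when the other is.

All three reductions below interleave signals in time. For an integer $m\ge1$, each $q\in\PP$ is uniquely a sum $q=\sum_{r=0}^{m-1}z^rq^{(r)}(z^m)$ of its \emph{phases}. Different phases have disjoint supports, so for all $p\in\PP$,
\begin{equation}\label{eq:phase}
\no{p(z^m)\,q}=\sum_{r=0}^{m-1}\no{p\,q^{(r)}} .
\end{equation}

The first reduction merges the channels. A time-invariant filter cannot know where a block of interleaved samples begins, so it also evaluates the form on misaligned blocks. We space the samples so that a misaligned block contains only one channel.

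\begin{lemma}\label{lem:out}
(one output) A form that vanishes on the axes reduces to a form in one channel.
\end{lemma}

\begin{proof}
Let $\Phi$ be as in \eqref{eq:form} and let $m=2^{d+1}$. The differences $2^{l'}-2^{l}$ with $l\ne l'$ in $\{1,\dots,d\}$ are nonzero and pairwise distinct modulo $m$. For $q\in\PP$ and $0\le r<m$, let $F_rq\in\PP^d$ be the signal whose $l$th channel is $k\mapsto q_{mk+2^l+r}$. Put
\[
\tilde p_j=\sum_{l=1}^d z^{-2^l}p_{j,l}(z^m),\qquad \Psi(q)=\sum_jc_j\no{\tilde p_jq}.
\]
The $r$th phase of $\tilde p_jq$ is $\sum_lp_{j,l}(F_rq)^l$. Hence $\Psi(q)=\sum_{r=0}^{m-1}\Phi(F_rq)$, and $\Psi$ is nonnegative if $\Phi$ is.

Conversely, given $\q=(q^1,\dots,q^d)$, let $q=\sum_lz^{2^l}q^l(z^m)$. Then $F_0q=\q$. For $r\ne0$, channel $l$ of $F_rq$ can be nonzero only if $r\equiv2^{l'}-2^l\pmod m$ for some $l'$. This holds for at most one $l$, so $\Phi(F_rq)=0$. Therefore $\Psi(q)=\Phi(\q)$.
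\end{proof}

The second reduction merges the noise sources. Interleaving them creates unwanted cancellations between the phases of $q$. We compensate with a penalty that, by \eqref{eq:min}, requires only measurement noise and further inputs.

\begin{lemma}\label{lem:noise}
(one process noise) A form in one channel reduces to a form
\begin{equation}\label{eq:manyinputs}
\no{hq}+\no q-\sum_{i=0}^{I-1}\no{b_iq},\qquad h,b_i\in\Q[z].
\end{equation}
\end{lemma}

\begin{proof}
Absorb the numbers $|c_j|$ into the filters, multiply the filters by a power of $z$, and add zero terms if necessary. The form becomes
\[
\Phi(q)=\sum_{j=0}^{m-1}\no{a_jq}-\sum_i\no{b_iq},
\]
with $m\ge2$ and polynomials $a_j,b_i$ of degree less than some $D$. Let
\[
h=\sum_{j=0}^{m-1}z^ja_j(z^m),\qquad
\Lambda=\{\ell:\ 0<\ell<mD,\ m\nmid\ell\},\qquad
\Omega(q)=\sum_{\ell\in\Lambda}\sum_k\mu(q_k,q_{k-\ell}).
\]
We claim that
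\begin{equation}\label{eq:cancel}
\no{hq}\ \ge\ \sum_{r=0}^{m-1}\sum_{j=0}^{m-1}\no{a_jq^{(r)}}-4\no h\,\Omega(q).
\end{equation}

Write $(hq)_k=\sum_rS_{k,r}$, where $S_{k,r}=\sum_{i\equiv r\,(\mathrm{mod}\ m)}h_{k-i}q_i$ is the $k$th coefficient of $h\,z^rq^{(r)}(z^m)$. By \eqref{eq:phase}, $\sum_k|S_{k,r}|=\sum_j\no{a_jq^{(r)}}$. Put
\[
o_i=\sum_{\ell\in\Lambda}\big(\mu(q_i,q_{i-\ell})+\mu(q_i,q_{i+\ell})\big),
\qquad\text{so that}\qquad \sum_io_i=2\Omega(q).
\]
For a fixed $k$, only the indices $i$ in the window $0\le k-i<mD$ contribute to $(hq)_k$. Let $i^*$ maximize $|q_i|$ in this window, and let $r^*$ be its residue modulo $m$. An index $i$ in the window with another residue has $|i-i^*|\in\Lambda$, and so $|q_i|=\mu(q_i,q_{i^*})\le o_i$. Therefore
\[
|(hq)_k|\ \ge\ \sum_r|S_{k,r}|-2\sum_{r\ne r^*}|S_{k,r}|\ \ge\ \sum_r|S_{k,r}|-2\sum_i|h_{k-i}|\,o_i .
\]
Summing over $k$ proves \eqref{eq:cancel}.

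Now let $K=4\no h+1$ and
\[
\Psi(q)=\no{hq}+K\,\Omega(q)-\sum_i\no{b_i(z^m)\,q}.
\]
By \eqref{eq:phase} and \eqref{eq:cancel}, $\Psi(q)\ge\sum_r\Phi(q^{(r)})$. On the other hand, $\Omega(q(z^m))=0$, and so $\Psi(q(z^m))=\Phi(q)$. Thus $\Psi$ is nonnegative exactly when $\Phi$ is. Finally, \eqref{eq:min} gives
\[
\Omega(q)=2|\Lambda|\,\no q-\tfrac12\sum_{\ell\in\Lambda}\big(\no{(1+z^\ell)q}+\no{(1-z^\ell)q}\big).
\]
Hence $\Psi/(2K|\Lambda|)$ has the shape \eqref{eq:manyinputs}, after the constants are absorbed into the filters.
\end{proof}

The third reduction merges the inputs. Here cancellations are harmless.

\begin{lemma}\label{lem:in}
(one input) A form \eqref{eq:manyinputs} reduces to a form $\no{\tilde hq}+\no q-\no{gq}$ with $g,\tilde h\in\Q[z]$.
\end{lemma}

\begin{proof}
Call the two forms $\Phi$ and $\Psi$, and take $\tilde h=h(z^I)$ and $g=\sum_{i=0}^{I-1}z^ib_i(z^I)$. Split $q$ into $I$ phases. By the triangle inequality and \eqref{eq:phase}, $\no{gq}\le\sum_r\sum_i\no{b_iq^{(r)}}$. So $\Psi(q)\ge\sum_r\Phi(q^{(r)})$. Also $\Psi(q(z^I))=\Phi(q)$, again by \eqref{eq:phase}.
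\end{proof}

\subsection{Undecidability}

We can now state the main results.

\begin{theorem}\label{thm:poly}
There is an integer $\nu$ for which no algorithm decides, given $g,h\in\Q[z]$ of degree less than $\nu$, whether
\begin{equation}\label{eq:three}
\no{gq}\le\no{hq}+\no q\qquad\text{for all }q\in\PP .
\end{equation}
\end{theorem}

\begin{proof}
Take an instance of Lemma~\ref{lem:pfa}(a). Apply Proposition~\ref{pro:encode}, followed by Lemmas~\ref{lem:out}, \ref{lem:noise} and \ref{lem:in}. This computes $g$ and $h$ such that \eqref{eq:three} holds if and only if $P(v)\le\lambda$ for all $v$. Their degrees are bounded in terms of the number of states, which is fixed.
\end{proof}

\begin{theorem}\label{thm:main}
For FIR pairs of the order $\nu$ in Theorem~\ref{thm:poly}, the existence of a separating input is undecidable. So is the existence of a separating feedback law. Moreover, no computable function of $(g,h)$ bounds the length of the shortest separating input for all such pairs that have one.
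\end{theorem}

\begin{proof}
By Proposition~\ref{pro:dual}, the pair $(\G_{2g,h},\G^f_{2g,h})$ has a separating input, or equivalently a separating feedback law, exactly when \eqref{eq:three} fails. This proves the first two statements. If $T$ were a computable bound on the length, then computing $\delta_T$ and checking whether $\delta_T>2$ would decide existence.
\end{proof}

\begin{remark}
Two small changes make \eqref{eq:three} easy. If $h=0$, it holds exactly when $\no g\le1$, as the choice $q=1$ shows. If the $\ell_1$ norms are replaced by squared $\ell_2$ norms, then by Parseval's identity it holds exactly when $|g|^2\le|h|^2+1$ on the unit circle. The difficulty comes from having two noise sources with amplitude bounds.
\end{remark}

\subsection{A Stopping Rule Away from the Critical Level}

For stable single-mode models, the obstruction in Theorem~\ref{thm:main} is confined to one noise level. To show this, we stack the two models. With $\XI_k=(\x_k,\bar\x_k)$ and $\varsigma_k=(\sigma_k,\bar\sigma_k)$, we have
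\begin{equation}\label{eq:stack}
\XI_{k+1}=\tilde\A_{\varsigma_k}\XI_k+\tilde\B_{\varsigma_k}\uu_k+\tilde\f_{\varsigma_k}+\tilde\ww_k,
\qquad \tilde\ww_k\in\mathcal W_{\varsigma_k},
\end{equation}
where $\tilde\A_\varsigma$ is block diagonal and $\mathcal W_\varsigma$ is a box. Put $\tilde\C_\varsigma=[\,\C_\sigma\ \ {-\bar\C_{\bar\sigma}}\,]$. Then $\delta(\uu)$ is the least value of $\max_k\|\tilde\C_{\varsigma_k}\XI_k\|$. For single-mode models we drop the index $\varsigma$.

\begin{theorem}\label{thm:margin}
Let $\G$ and $\G^f$ be single-mode models with state set $\R^n$ and Schur stable state matrices. One can compute a constant $c$ such that
\begin{equation}\label{eq:rate}
\delta_T\le\delta_\infty\le\delta_T+c/T\qquad\text{for all }T\ge2n .
\end{equation}
In particular, Problem~\ref{pro:margin} is solvable for these models. If both have the measurement noise bound $\epsilon$ and $2\epsilon\ne\delta_\infty$, then Algorithm~\ref{alg} terminates and solves Problem~\ref{pro:exist}.
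\end{theorem}

\begin{algorithm}[h!]
\caption{Searching for a separating input}\label{alg}
Input: $\G$, $\G^f$, $\epsilon$
\begin{enumerate}
\item Compute $c$ and set $T=2n$.
\item Compute $\delta_T$ and a maximizing input $\uu\in\U^T$.
\item If $\delta_T>2\epsilon$, return $\uu$.
\item If $\delta_T+c/T\le2\epsilon$, return ``no separating input exists''.
\item Increase $T$ by one and go to step 2.
\end{enumerate}
\end{algorithm}

\begin{proof}
Compute a number $S\ge\sum_{i\ge0}\|\tilde\A^i\|$, using a power of $\tilde\A$ whose norm is less than one. Let $\beta$ be the maximum of $\|\tilde\B\uu+\tilde\f+\tilde\ww\|$ over $\U\times\mathcal W$. A trajectory of \eqref{eq:stack} that starts at zero has norm at most $S\beta$. Hence $\delta_T\le\|\tilde\C\|S\beta$.

We first bound the states of an optimal trajectory. Let $\mathcal O$ be the observability matrix of $(\tilde\A,\tilde\C)$ with $2n$ block rows, and let $\mathcal O^+$ be its pseudoinverse. Fix $T\ge2n$ and $\uu\in\U^T$, and take a trajectory that attains $\delta(\uu)$. Subtracting the forced response gives $\|\mathcal O\XI_0\|\le2\|\tilde\C\|S\beta$. Replacing $\XI_0$ by $\mathcal O^+\mathcal O\XI_0$ changes no output. After this replacement,
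\[
\|\XI_k\|\le R\doteq2S^2\beta\,\|\mathcal O^+\|\,\|\tilde\C\|+S\beta\qquad(0\le k\le T).
\]

Now take an input of any length and extend it to $\Z$ with values in $\U$. For each $j\in\Z$, let $\XI^j_j,\dots,\XI^j_{j+T}$ be a trajectory as above for the window that starts at time $j$, with noise $\tilde\ww^j$. Average over the windows that contain $k$:
\[
\hat\XI_k=\frac1T\sum_{j=k-T+1}^k\XI^j_k,\qquad
\hat\ww_k=\frac1T\sum_{j=k-T+1}^k\tilde\ww^j_k\in\mathcal W .
\]
Then $\|\tilde\C\hat\XI_k\|\le\delta_T$, and
\[
\hat\XI_{k+1}=\tilde\A\hat\XI_k+\tilde\B\uu_k+\tilde\f+\hat\ww_k+\mathbf r_k,
\qquad \mathbf r_k=\frac1T\big(\XI^{k+1}_{k+1}-\XI^{k-T+1}_{k+1}\big).
\]
Let $\mathbf d_0=\mathbf0$ and $\mathbf d_{k+1}=\tilde\A\mathbf d_k+\mathbf r_k$. Since $\|\mathbf r_k\|\le2R/T$, we have $\|\mathbf d_k\|\le2RS/T$. The sequence $\hat\XI_k-\mathbf d_k$ is a trajectory of \eqref{eq:stack} for the given input. Its outputs are at most $\delta_T+c/T$, with $c=2RS\|\tilde\C\|$. This proves \eqref{eq:rate}, and the remaining statements follow from it.
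\end{proof}

\section{Generalizations}\label{sec:gen}

We now allow hidden modes, and then give two further consequences of Theorem~\ref{thm:poly}.

\subsection{Hidden Modes}

With hidden modes, Theorem~\ref{thm:margin} has no counterpart in general.

\begin{theorem}\label{thm:hidden}
Fix $\theta\in(0,\frac12)$. No algorithm distinguishes the pairs of SWA models with $\delta_\infty\le\theta$ from those with $\delta_\infty\ge\frac12$. This holds for models with one input, two outputs, a bounded state set and no process noise, where the fault sets the output matrix to zero. In particular, the margin cannot be approximated within any constant factor.
\end{theorem}

\begin{proof}
Take an automaton from Lemma~\ref{lem:pfa}(b) and an integer $m\ge1/\theta$. The system has state $(\x,\zeta)\in[-2,2]^{n+1}$, input $u\in[-1,1]$ and noise-free output $(\AL^\intercal\x,\zeta)$. It has one mode for each $j\in\{-m,\dots,m\}$, given by
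\[
\zeta_{k+1}=u_k-\frac jm,\qquad
\x_{k+1}=\begin{cases}\M_1\x_k,& j/m<-\frac12,\\ \PI,&|j/m|\le\frac12,\\ \M_2\x_k,& j/m>\frac12.\end{cases}
\]
The fault has the same dynamics, and its noise-free output is zero.

Suppose that $P(v)\le\theta$ for all $v$. For any input, start at $(\PI,0)$ and always choose $j/m$ nearest to $u_k$. Then $|\zeta_k|\le\theta$, and each $\x_k$ equals $\M_v\PI$ for some word $v$. Hence $\delta_\infty\le\theta$.

Suppose instead that $P(v)>1-\theta$ for $v=v_1\cdots v_L$. Apply $u_0=0$, then $u_k=2v_k-3$ for $1\le k\le L$, and then $u_{L+1}=0$. A trajectory with $|\zeta_k|<\frac12$ for all $k\le L+1$ must first reset $\x$ to $\PI$ and then apply the letters of $v$. It therefore has $\AL^\intercal\x_{L+1}=P(v)>\frac12$. Hence $\delta_{L+2}\ge\frac12$.
\end{proof}

These models do not forget their past. Under uniform stability, a standard symbolic abstraction in the manner of \cite{GPT} restores computability.

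\begin{proposition}\label{pro:contract}
Suppose that both state sets are bounded and invariant under all modes, inputs and process noise values. Suppose also that rational numbers $\Gamma\ge1$ and $\rho\in(0,1)$ are given such that every product of $k$ matrices $\tilde\A_\varsigma$ has norm at most $\Gamma\rho^k$. Then $\delta_\infty$ can be computed to any accuracy.
\end{proposition}

\begin{proof}
Fix a rational $\kappa>0$, and choose finite rational $\kappa$-nets in $\X\times\bar\X$ and in $\U$. Put $a=1+\max_\varsigma\|\tilde\A_\varsigma\|+\max_\varsigma\|\tilde\B_\varsigma\|$. Build a graph on the state net. For each mode pair $\varsigma$ and each $\uu$ in the input net, draw an edge from $\XI$ to $\XI'$, with label $\uu$ and weight $\|\tilde\C_\varsigma\XI\|$, if $\XI'$ is within $a\kappa$ of a successor of $\XI$ under \eqref{eq:stack}. Let $\hat\delta$ be the least number such that every finite word of labels is carried by a path whose weights are all at most $\hat\delta$. It is one of the finitely many weights, and the subset construction computes it.

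Rounding a trajectory and its input to the nets gives a path, and moves each state by at most $\kappa$. Conversely, take any input and a path for its rounding. Run \eqref{eq:stack} with the original input and with the initial state, modes and noise values of the path. This trajectory is admissible by invariance, and it stays within $2a\kappa\Gamma/(1-\rho)$ of the path. Hence
\[
|\hat\delta-\delta_\infty|\le\frac{2a\kappa\Gamma}{1-\rho}\max_\varsigma\|\tilde\C_\varsigma\|,
\]
which tends to zero with $\kappa$.
\end{proof}

\subsection{Anomaly Detection}

A minimal requirement in \cite{HO} is that a fault can produce at least one abnormal trajectory. Otherwise no sound monitor can ever report it. This requirement cannot be checked either.

\begin{coro}\label{cor:incl}
Let $\G$ be the model $y_k=(h*w)_{k-1}+\eta_k$ with $|\eta_k|\le2$, and let $\G^f$ be the model $y_k=(g*w)_{k-1}+\eta_k$ with $|\eta_k|\le1$. In both, $|w_k|\le1$, also in the initial register. For $g,h\in\Q[z]$ of degree less than $\nu$, it is undecidable whether $\mathcal B^T(\G^f)\subseteq\mathcal B^T(\G)$ for all $T$.
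\end{coro}

\begin{proof}
The two behaviors are compact and convex. As in \eqref{eq:support}, their support functions are $\no{gq}+\no q$ and $\no{hq}+2\no q$. So the inclusion holds for all $T$ exactly when \eqref{eq:three} holds.
\end{proof}

\subsection{Disturbance Rejection with Preview}

Exchanging the roles of input and noise gives a problem of peak-to-peak control. For linear controllers this is the subject of $\ell_1$-optimal control \cite{DP}, and nonlinear controllers are known to perform better in some cases \cite{Sto}. Here the controller is arbitrary and knows the entire disturbance in advance.

\begin{coro}
For $g,h\in\Q[z]$ of degree less than $\nu$, it is undecidable whether every disturbance $d\in[-1,1]^\Z$ admits a control $u\in[-1,1]^\Z$ such that $|(g*d+h*u)_k|\le1$ for all $k$.
\end{coro}

\begin{proof}
If \eqref{eq:three} holds, then by \eqref{eq:support} such a control exists on every finite window. A diagonal argument gives one on $\Z$. If \eqref{eq:three} fails for $q$, take $d_{-i}=\operatorname{sign}(gq)_i$. For every control, the output $y=g*d+h*u$ then satisfies $(q*y)_0\ge\no{gq}-\no{hq}>\no q$. So $|y_k|>1$ for some $k$.
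\end{proof}

\section{Illustrative Examples}\label{sec:example}

The two FIR pairs below are small enough to be analyzed by hand.

\subsection{Noise That Masks Every Input, but Not Linearly}

Let $g=\frac23(2+z+2z^2+z^5)$ and $h=\frac13(1+z^2+z^4)$. Apply Hlawka's inequality
\[
|a+b|+|b+c|+|a+c|\le|a|+|b|+|c|+|a+b+c|
\]
to $(q_k,q_{k-2},q_{k-4})$ and sum over $k$. This gives
\[
\tfrac32\no{gq}\le2\no{(1+z^2)q}+\no{(1+z^4)q}\le3\no q+3\no{hq}.
\]
By Proposition~\ref{pro:dual}, no separating input exists.

A natural certificate for this fact would be a pair of filters $r,r'\in\ell_1(\Z)$, of norm at most one, with $g/2=hr+r'$. The noise signals $r*u$ and $r'*u$ would then mask the input. No such filters exist. Summing coefficients gives $2=\sum_kr_k+\sum_kr'_k$, so both filters would be nonnegative with sum one. The support $\{0,1,2,5\}$ of $g$ would then contain a translate of $\{0,2,4\}$, which it does not. Thus the masking noise is not a linear time-invariant function of the input, already at order six.

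\subsection{Slow Convergence to the Margin}

Let $g=1$, $h=1-z$ and $\X=\R^4$, and let $T\ge6$. The first two samples can always be matched by a choice of the initial states. For $k\ge2$, the noise-free outputs differ by $u_{k-1}+v_{k-1}-v_{k-2}$, where $v=w-\bar w$ is any signal with $|v_k|\le2$. For $u\equiv1$ these $T-2$ differences add up to at least $T-6$. For an arbitrary input, one can choose $v$ within its bounds so that $v_k-v_{k-1}=-4u_k/(T-2)$ for $1\le k\le T-2$. Therefore
\[
\delta_T=1-\frac4{T-2},\qquad\delta_\infty=1,
\]
and the rate in \eqref{eq:rate} cannot be improved.

\section{Conclusions and Discussion}\label{sec:conclusion}

We have shown that the existence of a guaranteed test signal is undecidable for single-input single-output FIR models with amplitude bounds on the input and on two scalar noise sources. The horizon bounds that are available for noise-free passive detection therefore have no analog for this problem, not even one that depends on the model coefficients in an arbitrary computable way.

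The practical meaning depends on the model class. For stable single-mode models with unconstrained states, the difficulty occurs only at the critical noise level, and a designer who accepts any positive tolerance has a terminating algorithm. For general hidden-mode models no constant-factor tolerance helps, so a further assumption, such as uniform stability, is needed.

Several questions remain. The order $\nu$ produced by our reductions is far beyond that of any practical model, and we do not know the smallest order at which Problem~\ref{pro:exist} is undecidable. The positive results do not cover uncertainty in the matrices $\A$, $\B$ and $\C$, and they make no claim of efficiency. We also leave open the exact problem for stable models with infinite impulse response and measurement noise only.

\begin{thebibliography}{99}

\bibitem{HO}
F.~Harirchi and N.~Ozay.
\newblock Guaranteed model-based fault detection in cyber-physical systems: A model invalidation approach.
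\newblock {\em Automatica}, 93:476--488, 2018. arXiv:1609.05921.

\bibitem{Nik}
R.~Nikoukhah.
\newblock Guaranteed active failure detection and isolation for linear dynamical systems.
\newblock {\em Automatica}, 34(11):1345--1358, 1998.

\bibitem{CN}
S.~L. Campbell and R.~Nikoukhah.
\newblock {\em Auxiliary Signal Design for Failure Detection}.
\newblock Princeton University Press, 2004.

\bibitem{Scott}
J.~K. Scott, R.~Findeisen, R.~D. Braatz, and D.~M. Raimondo.
\newblock Input design for guaranteed fault diagnosis using zonotopes.
\newblock {\em Automatica}, 50(6):1580--1589, 2014.

\bibitem{Rai}
D.~M. Raimondo, G.~R. Marseglia, R.~D. Braatz, and J.~K. Scott.
\newblock Closed-loop input design for guaranteed fault diagnosis using set-valued observers.
\newblock {\em Automatica}, 74:107--117, 2016.

\bibitem{Ding}
Y.~Ding, F.~Harirchi, S.~Z. Yong, E.~Jacobsen, and N.~Ozay.
\newblock Optimal input design for affine model discrimination with applications in intention-aware vehicles.
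\newblock In {\em ACM/IEEE ICCPS}, 2018.

\bibitem{HYO}
F.~Harirchi, S.~Z. Yong, and N.~Ozay.
\newblock Guaranteed fault detection and isolation for switched affine models.
\newblock arXiv:1704.05947, 2017.

\bibitem{DeS}
E.~De~Santis.
\newblock On location observability notions for switching systems.
\newblock {\em Systems \& Control Letters}, 60(10):807--814, 2011.

\bibitem{RS}
P.~Rosa and C.~Silvestre.
\newblock On the distinguishability of discrete linear time-invariant dynamic systems.
\newblock In {\em IEEE CDC-ECC}, pages 3356--3361, 2011.

\bibitem{BDG}
A.~M. Ben-Amram, J.~J. Dom\'enech, and S.~Genaim.
\newblock Multiphase-linear ranking functions and their relation to recurrent sets.
\newblock In {\em Static Analysis Symposium}, 2019. arXiv:1811.07340.

\bibitem{Term}
Termination is decidable for linear constraint loops over the reals.
\newblock arXiv:2612.11770, 2026.

\bibitem{KA}
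A.~Kulmburg and M.~Althoff.
\newblock On the co-NP-completeness of the zonotope containment problem.
\newblock {\em European Journal of Control}, 62:84--91, 2021.

\bibitem{ST}
S.~Sadraddini and R.~Tedrake.
\newblock Linear encodings for polytope containment problems.
\newblock In {\em IEEE CDC}, 2019.

\bibitem{BT}
V.~D. Blondel and J.~N. Tsitsiklis.
\newblock The boundedness of all products of a pair of matrices is undecidable.
\newblock {\em Systems \& Control Letters}, 41(2):135--140, 2000.

\bibitem{CT}
Uniform stability of continuous-time switched linear systems is undecidable.
\newblock arXiv:2612.44214.

\bibitem{Fij}
N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell.
\newblock On the decidability of reachability in linear time-invariant systems.
\newblock In {\em Hybrid Systems: Computation and Control}, 2019.

\bibitem{Paz}
A.~Paz.
\newblock {\em Introduction to Probabilistic Automata}.
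\newblock Academic Press, 1971.

\bibitem{CL}
A.~Condon and R.~J. Lipton.
\newblock On the complexity of space bounded interactive proofs.
\newblock In {\em IEEE FOCS}, pages 462--467, 1989.

\bibitem{BC}
V.~D. Blondel and V.~Canterini.
\newblock Undecidable problems for probabilistic automata of fixed dimension.
\newblock {\em Theory of Computing Systems}, 36(3):231--245, 2003.

\bibitem{Rota}
G.-C. Rota and G.~Strang.
\newblock A note on the joint spectral radius.
\newblock {\em Indagationes Mathematicae}, 22:379--381, 1960.

\bibitem{MHC}
O.~Madani, S.~Hanks, and A.~Condon.
\newblock On the undecidability of probabilistic planning and related stochastic optimization problems.
\newblock {\em Artificial Intelligence}, 147:5--34, 2003.

\bibitem{GPT}
A.~Girard, G.~Pola, and P.~Tabuada.
\newblock Approximately bisimilar symbolic models for incrementally stable switched systems.
\newblock {\em IEEE Trans. Autom. Control}, 55(1):116--126, 2010.

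\bibitem{DP}
M.~A. Dahleh and J.~B. Pearson.
\newblock $\ell^1$-optimal feedback controllers for MIMO discrete-time systems.
\newblock {\em IEEE Trans. Autom. Control}, 32(4):314--322, 1987.

\bibitem{Sto}
A.~A. Stoorvogel.
\newblock Nonlinear $\mathcal L_1$ optimal controllers for linear systems.
\newblock {\em IEEE Trans. Autom. Control}, 40(4):694--696, 1995.

\end{thebibliography}

\end{document}
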